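# Obtaining a Maximum Matching in Polynomial Time with o(1) Bits per Vertex

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper gives a deterministic algorithm which finds a maximum matching of an arbitrary graph on $n$ vertices in polynomial time with $O(n\log\log n/\log n)$ bits of working memory. The input is read-only and the output write-only. The same bounds hold for a matching of maximum weight when the weights are nonnegative integers bounded by a fixed power of $n$.

Balinski's labelling algorithm [1] economizes on memory by keeping all its information on the vertices, about $\log n$ bits on each. The memory allowed here cannot hold an arbitrary matching, or even an arbitrary set of vertices. We keep instead one short label for the whole graph, from which each edge of the matching can be recomputed. The price is a polynomial of very high degree.

Section 2 states the result and reviews earlier work. Section 3 gives the labelling rules, and Section 4 proves them valid. Sections 5 and 6 supply the subroutine which the rules use.

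## 2. THE PROBLEM

A *matching* of a graph $G$ is a set of edges with no common ends. It is *perfect* if it covers the vertex set $V$. The *memory* of an algorithm is the number of bits it uses apart from its read-only input and write-only output. We take $n=|V|$ to be sufficiently large, and $\log$ to have base 2.

The algorithm of [1] assigns at most $n^3$ labels and uses $O(n\log n)$ bits. For $m$ edges, the time has since been reduced to $O(m\sqrt n)$ [14], and a recent preprint gives randomized time $(n+m)^{1+o(1)}$ [16]. These methods store a matching.

Smaller memory has been obtained on other terms. Svensson and Tarnawski [19], extending [10] and [15], give circuits of depth $O(\log^3 n)$. This yields polylogarithmic memory, but with quasi-polynomial time. Bipartite matching is now in NC [5], but the simulation of those circuits in small memory is not known to take polynomial time. The polynomial-time algorithm of [4] needs only $O(\log n)$ clean bits, but it borrows and later restores polynomially many more. We know of no published polynomial-time algorithm for general graphs with $o(n)$ bits.

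**Theorem 1.** *Fix $a\ge0$. A deterministic algorithm, given a graph on $n$ vertices with integer edge weights between $0$ and $n^a$, outputs a matching of maximum weight in polynomial time with $O(n\log\log n/\log n)$ bits of memory. In particular, a maximum matching can be found within these bounds.*

Add an isolated vertex if $n$ is odd. From now on $E$ is the set of *all* pairs of vertices. Let the *cost* $c(e)$ be minus the weight of $e$ if $e$ is an edge of $G$, and zero otherwise. It suffices to find a perfect matching of $(V,E)$ of least cost and to output those of its edges which lie in $G$.

We identify matchings with their incidence vectors, and write $\delta(S)$ for the set of edges leaving $S$. Two known theorems are needed.

**Theorem 2** (Edmonds [8]). *The convex hull of the perfect matchings is defined by $x\ge0$, by $x(\delta(v))=1$ for each vertex $v$, and by $x(\delta(S))\ge1$ for each odd set $S$.*

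A *face* will always be a face of this polytope. The face *spanned* by some matchings is the smallest one containing them. If two perfect matchings have the same sum as two matchings of a face, then they too lie in the face.

For a face $Z$, let $U(Z)$ be the linear space generated by differences of points of $Z$. An odd set $S$ is *tight* if every matching of $Z$ has exactly one edge in $\delta(S)$. A family of sets is *laminar* if any two members are disjoint or nested.

**Theorem 3** (uncrossing; see [19, Lemma 2.2]). *Let $\mathcal L$ be any maximal laminar family of tight sets of $Z$. Then $U(Z)$ consists of the vectors $y$ which are supported on edges used by matchings of $Z$ and satisfy $y(\delta(S))=0$ for all $S\in\mathcal L$.*

## 3. LABELLING

A *query* asks for the least weight of a perfect matching under polynomially bounded integer weights. The weights are not stored, but are computed as needed from the input and the memory. Sections 5 and 6 show that a query can be answered within the bounds of Theorem 1.

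By scaling, one query can optimize any fixed number of such objectives in order of priority. One of them may count the edges taken from a stored set, so we can require stored edges to belong to the matching.

For $w\in\mathbb Z^E$, let $f(w)$ be the least value of $w(M)$ over the perfect matchings $M$ of least cost, and let $F(w)$ be the set of those attaining it. Its convex hull is a face. Let $F(w,Q)$ consist of the members of $F(w)$ which contain the edge set $Q$. The *label* is a pair $(w,Q)$. We seek a short label for which $F(w,Q)$ has exactly one member.

Let $\kappa$ be the power of 2 with $n^{0.0001}\le\kappa<2n^{0.0001}$. We use two lists of polynomial length, whose members have names of $O(\log n)$ bits:

- $\mathcal G$ is a list of vectors in $\{-1,1\}^E$. The coordinates of a random member are unbiased and 20-wise independent.
- $\mathcal X$ is a list of subsets of $V$. A random member contains each vertex with probability $1/\kappa$, and these events are 20-wise independent.

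Both are obtained by reading bits from the values of the polynomials of degree less than 20 over a field of order $2^j$, where $n^2\le2^j<2n^2$.

Put $R=n^{1/4}$ and
$$\Phi(w)=f(w)+nR\ln\sum_{e\in E}2\cosh(w_e/R).$$
Repeated small linear tilts are suggested by stochastic localization [9], and the hyperbolic cosine is Spencer's balancing device [18].

**Rule 0.** *Set $w=0$ and $Q=\emptyset$. Divide $V$ into $\kappa$ blocks of at most $\lceil n/\kappa\rceil$ consecutive vertices.*

**Rule 1** ("tilt"). *As long as some $g\in\mathcal G$ satisfies*
$$f(w+g)+f(w-g)\le2f(w)-2n^{3/4},\tag{1}$$
*compute $\Phi(w+g)$ and $\Phi(w-g)$ to within 1, and replace $w$ by the vector with the smaller computed value.*

When no $g$ satisfies (1), we call $w$ *settled*. It does not change again.

**Rule 2** ("pin"). *For each block $B$ in turn, do the following.*

(a) *Record the partners of the vertices of $B$ in some $M\in F(w,Q)$.*

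(b) *Find $X\in\mathcal X$ with $|X\cap B|\le2|B|/\kappa$ such that every member of $F(w,Q)$ agreeing with $M$ on $X\cap B$ differs from $M$ at no more than $n/\kappa^2$ vertices of $B$.*

(c) *Among these members let $M'$ differ from $M$ at the most vertices of $B$. Add to $Q$ the edges of $M'$ at those vertices and at the vertices of $X\cap B$. Erase the recorded partners.*

**Rule 3** ("read out"). *Output every edge $e$ of $G$ for which $F(w,Q\cup\{e\})$ is nonempty.*

Only the partners of $B$ in $M$ and $M'$ are ever needed. They are found by queries, one vertex at a time, keeping the first partner compatible with the earlier choices. Each candidate in (b) is tested by a query. Theorem 4 below shows that some candidate succeeds.

Granting this, the rules are correct. After (c) the set $F(w,Q)$ still contains $M'$. Every member agrees with $M$ on $X\cap B$, and with $M'$ wherever $M'$ differs from $M$ in $B$. By the maximality of $M'$ it differs from $M$ nowhere else in $B$. Thus all members agree on $B$, and after the last block only one remains.

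To count the steps, note that $\Phi(w)\ge f(w)+n\|w\|_\infty\ge0$ and $\Phi(0)=O(n^{5/4}\log n)$. Use the identity $\cosh(s+t)+\cosh(s-t)=2\cosh s\cosh t$ and the concavity of the logarithm. When (1) holds, the mean of $\Phi(w+g)$ and $\Phi(w-g)$ is at most
$$\Phi(w)-n^{3/4}+nR\ln\cosh(1/R)\le\Phi(w)-\tfrac12n^{3/4}.$$
So Rule 1 is applied $O(n^{1/2}\log n)$ times, and $w$ is stored as that many signed names. After factoring out the largest term of the sum, $\Phi$ can be approximated with numbers of $O(\log n)$ bits.

Each block adds $O(n/\kappa^2)$ edges to $Q$, and the recorded partners number $O(n/\kappa)$. The rules therefore take polynomial time and $O(n^{0.9999}\log n)$ bits, apart from the queries.

## 4. STRUCTURE OF FACES AND VALIDITY OF ALGORITHM

We show first that when $w$ is settled, a few members of $F(w)$ cannot span a face of large dimension. We then show that a face of small dimension has little local variety. A failure of Rule 2(b) would produce too much.

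**Lemma 1.** *If $w$ is settled and $2\le r\le2n^{0.08}$, then any $r$ members of $F(w)$, repetitions allowed, span a face of dimension less than $n^{0.97}$.*

*Proof.* Let $Z$ be the face, $D$ its dimension, and $x$ the mean of the $r$ matchings. Suppose $y\in U(Z)$ and $\|y\|_\infty\le r^{-2}$. Since $y$ vanishes where $x$ does, $|y_e|\le x_e/r$ for all $e$.

Constraints of Theorem 2 which hold with equality at $x$ do so at $x\pm y$. Any other odd set has $x(\delta(S))\ge1+2/r$ by parity, and $(1-1/r)(1+2/r)\ge1$. Hence $x\pm y\in Z$. Evaluating $w+g$ at $x-y$ and $w-g$ at $x+y$ gives
$$f(w+g)+f(w-g)\le2f(w)-2\,g\cdot y.\tag{2}$$

Let $\Pi$ be the orthogonal projection on $U(Z)$, and take $g$ at random from $\mathcal G$. Then $\mathbb E\|\Pi g\|_2^2=D$. The rows of $\Pi$ have length at most 1, and their squared lengths sum to $D$. Khintchine's inequality for the twentieth moment needs only 20-wise independence, so $\mathbb E\sum_e(\Pi g)_e^{20}=O(D)$. Thus $\mathbb E\|\Pi g\|_\infty=O(D^{1/20})$.

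Consequently some $g$ has $\Pi g\ne0$ and $\|\Pi g\|_2^2/\|\Pi g\|_\infty=\Omega(D^{19/20})$. Take $y=\Pi g/(r^2\|\Pi g\|_\infty)$. If $D\ge n^{0.97}$, then $g\cdot y=\Omega(n^{0.76})$, and (2) implies (1). This is a contradiction. ∎

**Lemma 2.** *Let $Z$ be a face of dimension $D$, and let $1\le\lambda<n$. Then $V$ can be partitioned into cells of at most $2\lambda$ vertices so that*

(i) *each matching of $Z$ has $O(n/\lambda+D)$ edges between cells;*

(ii) *in all but $O(D)$ cells, the matchings of $Z$ induce at most $(2\lambda+1)^6$ different sets of edges inside the cell.*

*Proof.* For any vertex $v_0$ the set $V-v_0$ is tight. Extend it to a maximal laminar family $\mathcal L$ of tight sets. This family contains all singletons. Each other member $P$ is partitioned by its *children*, the maximal members properly contained in it. Their number is odd and at least 3.

Let $G_P$ be the multigraph whose nodes are the children of $P$ and whose edges are the edges used by $Z$ between different children. Let $\nu_P$ be the dimension of the space of edge vectors of $G_P$ which sum to zero at every node. We claim that
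$$\sum_P\nu_P\le D.\tag{3}$$

For each edge $e$ of $G_P$ choose a matching of $Z$ containing it. Let $\hat e$ consist of $e$ and the edges of that matching inside the two children joined by $e$. If $y$ sums to zero at every node, put $\hat y=\sum_e y_e\hat e$.

Suppose $S\in\mathcal L$ lies in a child $C$. Then $\hat e$ has one edge in $\delta(S)$ if $e$ meets $C$, and none otherwise, so $\hat y(\delta(S))=0$. The other members of $\mathcal L$ contain $P$ or miss it, and no edge of $\hat y$ leaves them. By Theorem 3, $\hat y\in U(Z)$. Moreover $\hat y$ equals $y$ on $G_P$ and is otherwise supported inside the children. Bases for the different $P$ therefore lift to independent vectors, which proves (3).

If $P$ has more than three children, every node of $G_P$ has at least two neighbors. Otherwise there are distinct children $C,C'$ such that $C$ has no neighbor except possibly $C'$. A matching of $Z$ then has at most two edges leaving the odd set $P-(C\cup C')$, namely its edge leaving $P$ and its edge leaving $C'$. By parity this set is tight. It could be added to $\mathcal L$, contrary to maximality.

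In such a $G_P$ call an edge *special* if it meets a node of degree at least 3. The number of edges exceeds the number of nodes by at most $\nu_P$, so $\sum(\deg-2)\le2\nu_P$. Thus $G_P$ has at most $6\nu_P$ special edges, and there are at most $6D$ in all. The remaining edges of $G_P$ form disjoint paths and cycles. List the children along these, one component after another. When $P$ has three children, list them in any order.

Add to $\mathcal L$ the set $V$ and the unions of initial segments of all the lists. The result is a binary tree of sets. A matching of $Z$ has at most three nonspecial edges leaving any of them: for an initial segment, at most two belong to $G_P$ and at most one leaves $P$.

Call a set of this tree *large* if it has more than $\lambda$ vertices, and *small* otherwise. At most $2n/\lambda$ large sets have zero or two large children. Make each of their small children a cell. The other large sets form at most $2n/\lambda$ chains. Along each chain, group consecutive small children into cells of more than $\lambda$ and at most $2\lambda$ vertices, with possibly one smaller cell left over.

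There are $O(n/\lambda)$ cells, each a set of the tree or a difference of two nested ones. So a matching of $Z$ has at most six nonspecial edges leaving a cell, which gives (i).

Discard the at most $12D$ cells which meet special edges. Discard also the at most $D$ cells inside which some nonzero vector of $U(Z)$ is supported. In a remaining cell each matching of $Z$ matches at most six vertices to the outside. If two matchings do so for the same vertices, we may exchange their edges inside the cell and stay in $Z$. The difference of these edge sets then lies in $U(Z)$, so it is zero. This gives (ii). ∎

**Theorem 4.** *If $w$ is settled, the set $X$ required by Rule 2(b) exists.*

*Proof.* Let $\mathcal X'$ consist of the $X\in\mathcal X$ with $|X\cap B|\le2|B|/\kappa$. By Markov's inequality it comprises at least half of $\mathcal X$. Suppose that for each $X\in\mathcal X'$ some $M_X\in F(w)$ agrees with $M$ on $X\cap B$ but differs from $M$ at more than $n/\kappa^2$ vertices of $B$. Put
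$$\ell=\lceil n^{0.01}\rceil,\qquad \lambda=\lceil n^{0.011}\rceil,\qquad r=\lceil n^{0.08}\rceil,\qquad s=\left\lfloor\frac{n}{2\ell\kappa^2}\right\rfloor=\Theta(n^{0.9898}).$$

The cycles of the symmetric difference of $M$ and $M_X$ give independent directions in the face which these two span. By Lemma 1 there are fewer than $n^{0.97}$ of them. Cut the cycles into vertex-disjoint paths which begin and end with edges of $M_X$ and contain $\ell$ or $\ell+1$ vertices of $B$. Fewer than $\ell$ vertices of $B$ are left over on each cycle, so we obtain at least $s$ paths. Fix $s$ of them, the *segments* of $X$.

Draw $X_1,\dots,X_r$ independently from $\mathcal X'$, and write $M_i=M_{X_i}$. Call a segment of $X_i$ *private* if every $X_j$ with $j\ne i$ contains one of its vertices in $B$.

For a fixed segment, the number of such vertices in a random member of $\mathcal X$ has mean $\mu\ge\ell/\kappa$ and twentieth central moment $O(\mu^{10})$. It is therefore zero with probability $O(\mu^{-10})=O(n^{-0.099})$. Passing to $\mathcal X'$ at most doubles this. Hence a segment fails to be private with probability $o(1)$. Fix a draw with at least $rs/2$ private segments.

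Apply Lemma 2 to the face spanned by $M,M_1,\dots,M_r$, whose dimension $D$ is less than $n^{0.97}$. For each $i$, all but $O(n/\lambda+D\lambda)=o(s)$ segments lie inside a single cell satisfying (ii).

If such a cell contains a private segment of $X_i$, then $M_i$ differs inside the cell from every other $M_j$. Indeed, at some vertex of the segment $M_j$ agrees with $M$, while $M_i$ uses a different edge, which lies in the segment. So at most $(2\lambda+1)^6$ indices $i$ have a private segment in a given cell satisfying (ii). Each has no more segments there than the cell has vertices. It follows that
$$rs/2-o(rs)\le n(2\lambda+1)^6=O(n^{1.066}).$$
But $rs=\Theta(n^{1.0698})$, a contradiction. ∎

## 5. ANSWERING THE QUERIES

Geelen [11] finds the size of a maximum matching by improving an evaluation of the Tutte matrix one entry at a time; the method is also used in [4]. We need a weighted form of it in which the evaluation always has a short description.

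Let $W$ be the weights of the query, made nonnegative by adding a constant. Add one vertex, with edges of weight zero, so that in this section $n$ is odd. We shall find, for any $v$, the least weight $\omega(v)$ of a perfect matching on $V-v$.

As in [10], we first give short cycles nonzero alternating sums. Number the edges $e_1,\dots,e_m$ and put $W_0(e_i)=\sum_{j=0}^{39}(100m^{39})^j\,i^j$. If a nonempty signed sum of $W_0$ over at most 40 distinct edges vanished, all forty signed power sums of their indices would vanish. The Vandermonde determinant forbids this.

Replace $W$ by $AW+W_0$, where $A=(n+41)\max W_0$. The old minima are recovered by dividing by $A$ and rounding down. The weights are still polynomially bounded, and

$(*)$ *no nonempty signed sum of the weights of at most 40 distinct edges is zero.*

Let $\mathbb F$ be the field of characteristic 2 supplied by Theorem 6, with order $q$ exceeding a sufficiently large fixed power of $n$. For a rational function of $z$, let $\operatorname{ord}$ denote the lowest exponent in its Laurent expansion, with $\operatorname{ord}0=\infty$.

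In characteristic 2 an *alternating* matrix is symmetric with zero diagonal. If its order is odd, it is singular. If its order is even, its determinant is the square of its Pfaffian, which is the sum over perfect matchings of the products of their entries.

Choose distinct nonzero $\gamma_v\in\mathbb F$, and put $p=\lceil n^{0.1}\rceil$ and $\Lambda=1+\max W$. A *point* assigns values in $\mathbb F$ to variables $x_{u,l}$, where $u\in V$ and $0\le l<p$. It defines an alternating matrix $T$ by
$$T_{uv}=z^\Lambda+z^{W(uv)}\sum_{l<p}\left(x_{u,l}\gamma_v^{\,l}+x_{v,l}\gamma_u^{\,l}\right)\qquad(u\ne v).$$
Let $y_v$ be the Pfaffian of $T$ without row and column $v$, and let $d(v)=\operatorname{ord}y_v$.

The top coefficient of $y_v$ counts the perfect matchings of a complete graph, an odd number. So $y_v\ne0$ at every point, and $\omega(v)\le d(v)\le n\Lambda$. Each variable occurs in only one row and the corresponding column, so $y_v$ is affine in it. The usual expansion of the Pfaffian gives $Ty=0$.

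**Lemma 3.** *Let $\varphi\in\mathbb F(z)^V$, and let $\mu$ be an integer. If the set of edges $ab$ with*
$$W(ab)+d(a)+d(b)+\operatorname{ord}(\varphi_a+\varphi_b)=\mu$$
*is nonempty, then some vertex meets at least one and at most $p$ of them.*

*Proof.* Put $N(a,t)=\{u:\operatorname{ord}(\varphi_a+\varphi_u)\ge t\}$. For an edge $ab$ of the set, let $t=\operatorname{ord}(\varphi_a+\varphi_b)$. Then $N(a,t)=N(b,t)$ contains the disjoint sets $N(a,t+1)$ and $N(b,t+1)$. Name the ends so that $|N(a,t+1)|\le|N(a,t)|/2$. For a given $a$ this inequality holds for at most $\log n$ values of $t$.

Represent $ab$ by an edge from a left node $(a,t)$ to a right node $b$. Its weight is a function of its left end plus a function of its right end. By $(*)$, this bipartite graph has no cycle of length at most 40.

If the original edges cover $\nu$ vertices, the bipartite graph has at most $\nu(1+\log n)$ nodes. By the Moore bound it has $O((\nu\log n)^{21/20})$ edges. The average degree of the $\nu$ vertices is therefore less than $p$. ∎

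**Lemma 4.** *If no change of a single variable lowers $\sum_v d(v)$, then $d(v)=\omega(v)$ for all $v$.*

*Proof.* For every variable $\xi$ and vertex $v$ we have $\operatorname{ord}(\partial y_v/\partial\xi)\ge d(v)$. Otherwise every change of $\xi$ would lower $d(v)$, while each other $d(u)$ would be raised by at most one new value of $\xi$.

Put $W'(ab)=W(ab)+d(a)+d(b)$. Weights of this form, and their threshold components, are used in [7] to recover blossoms. Let $S_{ab}=y_aT_{ab}y_b$. The alternating matrix $S$ has rank $n-1$, satisfies $S\mathbf 1=0$, and has $\operatorname{ord}S_{ab}\ge W'(ab)$.

For distinct $u,v$, solve $S\varphi=\mathbf 1_{\{u,v\}}$. Differentiate $Ty=0$ with respect to $\xi=x_{a,l}$, and multiply on the left by the row vector $(\varphi_by_b)_b$. This gives
$$\sum_{b\ne a}\gamma_b^{\,l}\,z^{W(ab)}y_ay_b(\varphi_a+\varphi_b)=\frac{\partial y_u/\partial\xi}{y_u}+\frac{\partial y_v/\partial\xi}{y_v}.$$
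The right side has nonnegative order.

Let $\mu$ be the minimum of $W'(ab)+\operatorname{ord}(\varphi_a+\varphi_b)$ over all edges. If $\mu<0$, take for $a$ the vertex given by Lemma 3. The coefficients of $z^\mu$ give equations $\sum_b\gamma_b^{\,l}c_b=0$ for $0\le l<p$, with between 1 and $p$ of the $c_b$ nonzero. This contradicts the Vandermonde determinant. Hence
$$\operatorname{ord}(\varphi_a+\varphi_b)\ge-W'(ab)\quad\text{for all edges }ab.\tag{4}$$

Let $\tau$ be a minimum spanning tree for $W'$, with any root. For $e\in\tau$, let $\chi_e$ indicate the component of $\tau-e$ away from the root. Define the alternating matrix $P_{ee'}=\chi_e^{\mathsf T}S\chi_{e'}$. With the root coordinate deleted, the vectors $\chi_e$ form a unitriangular basis. Thus $\det P=\prod_u y_u^2$.

For $e'=uv\in\tau$, normalize the solution $\varphi$ above to vanish at the root. For $e=ab\in\tau$ put $H_{ee'}=\varphi_a+\varphi_b$. Then $\varphi=\sum_eH_{ee'}\chi_e$, and so $PH=I$. In particular $H$ is symmetric. By (4), the entries in its row and column $e$ have order at least $-W'(e)$. Taking determinants,
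$$2\sum_u d(u)\le W'(\tau).\tag{5}$$

Fix an integer $t\ge0$ and delete from $\tau$ the edges with $W'>t$. We claim that every component has an odd number of vertices. Let $J$ be the edge set of a component, and let $e\in J$ and $e'\in\tau-J$.

Since $S\mathbf 1=0$, either vector $\chi$ may be replaced by its complement. Hence $P_{ee'}$ is the sum of $S_{ab}$ over the pairs whose tree path contains both $e$ and $e'$. Such a path contains a deleted edge, so $W'(ab)>t$ by the minimality of $\tau$. Thus $\operatorname{ord}P_{ee'}>t$.

The columns of $H$ indexed by $J$ have order at least $-t$. From $PH=I$ we obtain $P_{JJ}H_{JJ}\equiv I\pmod z$. The alternating matrix $P_{JJ}$ is therefore nonsingular, and $|J|$ is even. This proves the claim.

Let $N$ be a perfect matching on $V-v$. If $k$ edges were deleted, then $k$ odd components avoid $v$, so at least $k/2$ edges of $N$ join different components. All of these have $W'>t$. Summing over $t$ and using (5),
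$$W(N)+\sum_{u\ne v}d(u)=W'(N)\ge\tfrac12W'(\tau)\ge\sum_u d(u).$$
Thus $\omega(v)\ge d(v)$. ∎

A general point is too long to store. Arrange the variables in an array with $b=\lceil n^{1/4}\rceil$ columns and $O(n^{0.85})$ rows, padding with dummy variables, and put $\rho=2b^2$. A *coded* point is given by polynomials $Y_1,\dots,Y_b\in\mathbb F[t]$ of degree at most $\rho$ and one element $t_j\in\mathbb F$ for each row. The variable in position $(j,k)$ has value $Y_k(t_j)$. A coded point occupies $O(n^{0.85}\log n)$ bits.

The rows can share one curve because each row sees the rest of the matrix through few parameters. This is an algebraic counterpart of the reuse of randomness in [13], and is related to the dimension count in [12].

**Lemma 5.** *Suppose a point is coded except in row $j$, whose values $a_1,\dots,a_b$ are given explicitly. Then a coded point at which no $d(v)$ is larger can be found in polynomial time with $O(n^{0.9})$ bits, apart from evaluations of $d$.*

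*Proof.* For $0\le k\le b$, let $y_{v,k}(Y,t)$ be the value of $y_v$ when row $j$ is
$$Y_1(t),\dots,Y_k(t),a_{k+1},\dots,a_b$$
and the other rows are coded by $Y$. Put $d_k(v)=\min_{t\in\mathbb F}\operatorname{ord}y_{v,k}(Y,t)$. The coefficients of $y_{v,k}$ have degree at most $n\rho$ in $t$, so all but $n\rho$ values of $t$ attain this minimum.

*Claim. If $d_k(v)>d_{k-1}(v)$, then some change of one coefficient of $Y_k$ lowers $d_k(v)$ and raises no $d_k(u)$ or $d_{k-1}(u)$.*

Given the claim, take $k=1,\dots,b$ in turn. Make such changes, found by exhaustive search, until $d_k\le d_{k-1}$ at every vertex. Each change lowers $\sum_v d_k(v)$, so polynomially many suffice. At the end $d_b$ is nowhere larger than the original $d$. Choose $t_j$ attaining all $n$ minima, which is possible since $q>n^2\rho$.

To prove the claim, write $T$ without row and column $v$ as
$$T_0+\sum_{h=1}^b\xi_h(\alpha_h\beta_h^{\mathsf T}+\beta_h\alpha_h^{\mathsf T}).$$
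Here $\xi_1,\dots,\xi_b$ are the variables in row $j$ of the array, and the vectors $\alpha_h,\beta_h$ do not depend on the point. The matrix $T_0$ is nonsingular, since $y_v$ never vanishes.

Let $L$ have columns $\alpha_1,\beta_1,\dots,\alpha_b,\beta_b$. Let $C$ be block diagonal with blocks $\xi_h^{-1}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Taking the two Schur complements in $\left(\begin{smallmatrix}T_0&L\\L^{\mathsf T}&C\end{smallmatrix}\right)$ gives the identity
$$y_v=\operatorname{Pf}(T_0)\,\xi_1\cdots\xi_b\,\operatorname{Pf}(C+L^{\mathsf T}T_0^{-1}L).$$
So $y_v$ is a fixed polynomial in the $\xi_h$ and in $1+b(2b-1)\le\rho$ *parameters*. These are $\operatorname{Pf}(T_0)$ and the entries of $L^{\mathsf T}T_0^{-1}L$ above the diagonal. They are rational functions of the coefficients of $Y$, defined at the current $Y$, and they do not depend on $t$.

Put $d^*=d_{k-1}(v)$, and choose distinct $s_0,\dots,s_\rho\in\mathbb F$ attaining this minimum. Then
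$$y_{v,k}(Y,s_i)-y_{v,k-1}(Y,s_i)=(Y_k(s_i)-a_k)\,\eta_i,$$
where $\eta_i$ is the partial derivative of $y_v$ with respect to $\xi_k$. The left side has order $d^*$, and hence so has $\eta_i$.

Let $\Delta_0,\dots,\Delta_\rho$ be the Lagrange polynomials for the $s_i$. Let $K_{ii'}$ be the derivative of $y_{v,k}(Y,s_i)$ as $Y_k$ moves in the direction $\Delta_{i'}$. By the chain rule,
$$K=\operatorname{diag}(\eta_0,\dots,\eta_\rho)+K',$$
where $K'$ is the contribution of the parameters and has rank at most $\rho$.

If every entry of $K$ had order greater than $d^*$, then $z^{-d^*}K'$ would be diagonal and nonsingular modulo $z$. Its rank would be $\rho+1$. So some entry of $K$ has order at most $d^*$. By linearity, the derivative of some $y_{v,k}(Y,s_i)$ with respect to a single coefficient of $Y_k$ has order at most $d^*$.

Vary that coefficient. Some term of $y_{v,k}(Y,s_i)$ of degree at most $d^*$ in $z$ is a nonzero polynomial in it, of degree at most $n$. So all but $n$ values lower $d_k(v)$. Likewise each of the $2n$ numbers $d_k(u),d_{k-1}(u)$ is raised by at most $n$ values. Since $q>2n^2+n$, a suitable value exists. ∎

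**Theorem 5.** *A query can be answered deterministically in polynomial time with $O(n^{0.9})$ bits, apart from evaluations of determinants of order at most $n$ over $\mathbb F$.*

*Proof.* Start with the coded point given by $Y=0$. While a change of one variable lowers $\sum_v d(v)$, make that change and apply Lemma 5. This happens at most $n^2\Lambda$ times, and then Lemma 4 gives the answer.

The values $d(v)$ are recomputed whenever needed. For a polynomial $\psi$ of degree less than $q-1$, and $0\le i<q-1$, the coefficient of $z^i$ is
$$\sum_{a\in\mathbb F-\{0\}}a^{-i}\psi(a).\tag{6}$$
Apply this to $\psi=y_v^2$, whose values are determinants and whose order is $2d(v)$. ∎

## 6. DETERMINANTS

The remaining tool is assembled from familiar parts: Chistov's formula [6], Kleene's elimination, Newton's iteration, and the three-register method of Ben-Or and Cleve [3]. The recursion either removes a block or halves the precision, as does that of Parys [17].

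**Theorem 6.** *For every sufficiently large constant $C$ one can construct a field $\mathbb F$ of characteristic 2 and order between $n^C$ and $n^{C+1}$ with the following property. The determinant of a matrix of order at most $n$ over $\mathbb F$, whose entries are supplied on request, can be computed deterministically in polynomial time with $O(n\log\log n/\log n)$ bits.*

*Proof.* Let $\mathbb F_0$ have characteristic 2 and order between $\log^3n$ and $2\log^3n$. Take $\mathbb F=\mathbb F_0[\theta]/(\pi)$, where $\pi$ is irreducible of the least degree for which $|\mathbb F|\ge n^C$. This degree is at most $\log n$. Both fields are found by exhaustive search. We may pad the matrix $A$ to order $n$.

*A shallow formula.* Put $m=\lceil\log n\rceil$. Divide $A$, extended by zeros, into an $m\times m$ array of square blocks $A_{ij}$ of order $\lceil n/m\rceil$. Define
$$U_{ij}(0,t)=zA_{ij},\qquad X(k,0)=I,$$
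$$X(k,t)=X(k,t-1)\,\bigl(I+U_{kk}(k-1,t)\bigr)\,X(k,t-1),$$
$$U_{ij}(k,t)=U_{ij}(k-1,t)+U_{ik}(k-1,t)\,X(k,t)\,U_{kj}(k-1,t).$$

Let $U^*_{ij}(k)$ be the power series which sums the products of blocks of $zA$ along nonempty walks from $i$ to $j$ whose intermediate indices are at most $k$. By induction, modulo $z^{2^t}$,
$$U_{ij}(k,t)\equiv U^*_{ij}(k),\qquad X(k,t)\equiv\bigl(I+U^*_{kk}(k-1)\bigr)^{-1}.$$
The first congruence follows by splitting walks at their visits to $k$. The second follows from the identity $I+BXBX=(I+BX)^2$, valid in characteristic 2.

Take $t=\lceil\log(n+1)\rceil$. The $U_{ij}(m,t)$ then give the blocks of $(I+zA)^{-1}-I$ modulo $z^{n+1}$. Any two successive steps of the recursion lower $k+t$. So these blocks are given by formulas of depth $O(\log n)$ in binary sums and products. In particular their degree in $z$ is polynomial, with an exponent independent of $C$.

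*The determinant.* Let $A_k$ be the leading submatrix of order $k$. Cramer's rule gives
$$\det(I+zA)^{-1}=\prod_{k=1}^n\bigl[(I+zA_k)^{-1}\bigr]_{kk}.$$
Replace each factor by the polynomial approximation just described, and call the product $u(z)$. Then $\det A$ is the coefficient of $z^n$ in $\sum_{j=0}^n(1+u(z))^j$. For large $C$, formula (6) extracts it. It remains to evaluate one entry of a shallow formula after an element of $\mathbb F$ has been substituted for $z$.

*Evaluation over the small field.* Regard the leaves as matrices of polynomials in $\theta$, of degree less than $\deg\pi$. Put $h=\lfloor\log\log n\rfloor$. Reduce modulo $\pi$ only at nodes whose distance from the root is a multiple of $h$. All the polynomials which occur then have degree less than $2^h\deg\pi<|\mathbb F_0|$.

If $\Delta_\beta$ are the Lagrange polynomials on $\mathbb F_0$, such a polynomial $\psi$ satisfies
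$$(\psi\bmod\pi)(\alpha)=\sum_{\beta\in\mathbb F_0}(\Delta_\beta\bmod\pi)(\alpha)\,\psi(\beta).\tag{7}$$

Keep three registers $R_1,R_2,R_3$, each a vector of $\lceil n/m\rceil$ elements of $\mathbb F_0$. For a node with polynomial matrix $\Gamma$, for $\alpha,\gamma\in\mathbb F_0$, and for $i\ne j$, we perform recursively the operation
$$R_j\leftarrow R_j+\gamma\,\Gamma(\alpha)R_i,$$
leaving the other registers unchanged.

- At a leaf, do this entry by entry.
- At a sum, make one call for each summand.
- At a product $\Gamma_1\Gamma_2$, let $l$ be the third register. Add $\gamma\Gamma_1(\alpha)R_l$ to $R_j$, add $\Gamma_2(\alpha)R_i$ to $R_l$, and repeat these two steps.
- At a node with reduction, use (7), performing the unreduced operation once for each $\beta$.

Starting from a unit vector gives any entry of the root matrix at any $\alpha$. Interpolation recovers that entry as an element of $\mathbb F$.

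The number of calls is $4^{O(\log n)}|\mathbb F_0|^{O(\log n/h)}$, a polynomial. The formula is generated as the recursion proceeds, using polylogarithmic memory. The registers occupy $O(n\log\log n/\log n)$ bits. ∎

*Proof of Theorem 1.* The rules of Section 3 are valid by Theorem 4. They call the procedure of Theorem 5, which calls that of Theorem 6. Matrix entries are computed directly from the input, the label, the recorded partners and the current point. Since the nesting has constant depth, the time is polynomial. The memory is
$$O(n^{0.9999}\log n)+O(n^{0.9})+O(n\log\log n/\log n).\qquad∎$$

We close with the limits of the method. Only the determinants require more than $O(n^{0.9999}\log n)$ bits, so a better bound in Theorem 6 would carry over, down to that level. On the other hand, directed reachability reduces to bipartite matching on twice as many vertices. The best polynomial-time bound we know for reachability is $n/2^{\Theta(\sqrt{\log n})}$ bits [2], so a bound of $n^{1-\varepsilon}$ for matching would improve that as well. Weights of superpolynomial magnitude are not covered, because weights enter Section 5 as degrees.
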